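\documentclass[orivec]{llncs}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\cn}{\mathrm{Cn}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\BB}{\mathfrak{B}}
\newcommand{\cro}{\ast_c}
\newcommand{\pc}{\preceq_c}
\newcommand{\spc}{\prec_c}
\newcommand{\eqc}{\simeq_c}
\newcommand{\ow}{\owedge}

\begin{document}

\title{A short proof of the representation theorems\\ for choice revision}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Zhang gave two sets of postulates for choice revision of a consistent belief
set by finite sets of sentences. Each set characterizes a construction from
multiple believability relations and, when the language is finite, a
construction from relational models of descriptor revision. We give a short,
self-contained proof of these four representation theorems. Rank an outcome
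$X$ at least as early as an outcome $Y$ if some input that yields $X$ has a
member in $Y$. The postulates already make this relation a linear order, and
both constructions can be read off from it. The chains of inputs, the induction
on cycles and the order extension of the original proof are thereby avoided. A
separate compactness argument shows that the two theorems on relational models
also hold with countably many propositional variables.
\\
\textbf{Keywords}: choice revision, descriptor revision, multiple believability
relation, representation theorem, revealed preference
\end{abstract}

\section{Introduction}

In the theory of belief revision of Alchourr\'on, G\"ardenfors and Makinson
\cite{agm}, an agent receives one sentence and must accept it. In \emph{choice
revision}\footnote{The name is due to Fuhrmann \cite{fuhrmann}. See
\cite{falappa} for the place of this operation among other multiple changes,
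and \cite{zhangbases} for a version on belief bases.} she receives a set of
sentences and may accept only some of them. Hansson
\cite{hansson14,hansson17} showed how to obtain such an operation from
descriptor revision, where the new belief set is picked directly from an ordered
collection of candidates.

The axiomatic theory is due to Zhang \cite{zhang}.\footnote{Our numbering of
Zhang's results, and our description of the proofs, follow the arXiv version.}
Its main result consists of four representation theorems for finite inputs,
which match two sets of postulates with two modellings. Theorems 1 and 2 of
\cite{zhang} concern Hansson's relational models and assume a finite language.
Theorems 4 and 5 need no such assumption. They concern multiple believability
relations, which extend to sets the relations on sentences studied in
\cite{hanssonprox,zhang17}.

Zhang's proof, the only one known to us, compares outcomes through chains of
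inputs of arbitrary length. Cycles are excluded by deriving a strong form of the
reciprocity postulate, by induction on the length of the cycle. For relational
models, the resulting partial order is then extended to a linear one. For
believability relations, a second relation is defined through chains, and its
properties are checked against that definition one at a time.

Our purpose is to show that chains are unnecessary. The comparison given by a
\emph{single} input is already a linear order (Lemma~\ref{lem}), because two
inputs can be merged into their union. In a finite language this order is the
required relational model. In any language, ranking each input by the first
outcome that contains one of its members gives the required believability
relation. One lemma thus supplies all four constructions.

The idea has a well-known ancestor in the theory of rational choice. Our order
is a direct revealed preference, and reciprocity plays the part of Samuelson's
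weak axiom \cite{samuelson}. Taking a transitive closure and extending it is the
method of Richter \cite{richter} for arbitrary families of menus. That the weak
axiom suffices when menus can be united goes back to Arrow \cite{arrow} and
Bengt Hansson \cite{bhansson}. S.\,O.~Hansson uses disjunctions of descriptors
in a similar way to order the outcomes of descriptor revision
\cite{hansson14,hansson17}. The fact about unions that we need is essentially
Zhang's dichotomy property \cite[Observation 4]{zhang}, and our checks that the
constructions satisfy the postulates are condensed versions of Zhang's. We prove
all of these steps here and assume no result from the works cited.

Section~\ref{prel} fixes notation. Section~\ref{rel} introduces the order on
outcomes and treats relational models, and Section~\ref{bel} treats
believability relations. Section~\ref{inf}, on which nothing else depends, lifts
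the restriction to finite languages. Section~\ref{concl} concludes. The proofs
are collected in the appendix.

\section{Preliminaries}\label{prel}

Let $\LL$ be the propositional language over a finite or countably infinite set
of variables $p_0,p_1,\dots$. In the first case we call $\LL$ \emph{finite}. We
write $\top$ for a tautology and $\bot$ for a contradiction. We fix a
consequence operation $\cn$ on $\LL$ that is compact and includes classical
consequence, and we write $X\vdash\varphi$ for $\varphi\in\cn(X)$. A
\emph{belief set} is a set $X=\cn(X)$. The only inconsistent belief set is
$\LL$, and a finite language has only finitely many belief sets.

Throughout, $K$ is a fixed consistent belief set, and $A,B,C$ range over finite
subsets of $\LL$, the \emph{inputs}. A \emph{choice revision} $\cro$ on $K$
assigns to each input $A$ a set $K\cro A\subseteq\LL$, its \emph{outcome}. The
notation $A\equiv\{\bot\}$ means that $A$ is non-empty and each of its members
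entails $\bot$. We put
\[
A\ow B=\{\varphi\wedge\psi\mid\varphi\in A,\ \psi\in B\}
\]
and abbreviate $A\ow\{\varphi\}$ to $A\ow\varphi$. Two sets \emph{meet} if they
have a common element. A belief set meets $A\cup B$ iff it meets at least one of
$A$ and $B$, and it meets $A\ow B$ iff it meets both.

\section{Choice revision and relational models}\label{rel}

\subsection{Descriptors and relational models}

A \emph{descriptor} $\Phi$ is a set of truth-functional combinations of
expressions $\BB\varphi$ with $\varphi\in\LL$. A belief set $X$ satisfies
$\BB\varphi$ iff $\varphi\in X$. Connectives are evaluated classically, and $X$
satisfies $\Phi$ iff it satisfies every member of $\Phi$. For a collection $\XX$
of belief sets, $\XX^\Phi$ denotes the set of its members that satisfy $\Phi$.

\begin{definition}[\cite{hansson14,hansson17}]
A \emph{relational model} for $K$ is a collection $\XX$ of belief sets with
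$K\in\XX$, together with a relation $\leqq$ on $\XX$ (with strict part $<$),
such that:
\begin{enumerate}
\item[] $(\leqq1)$ $K\leqq X$ for all $X\in\XX$;
\item[] $(\leqq2)$ every non-empty $\XX^\Phi$ has a unique minimal
element.\footnote{Neither transitivity nor completeness is assumed. An element
is minimal in a set if no member of the set is strictly below it. Our proofs
remain valid if ``minimal'' is read as ``least''.}
\end{enumerate}
For non-empty $A$ let $\Phi_A=\{\bigvee_{\varphi\in A}\BB\varphi\}$. The model
\emph{determines} $\cro$ if $K\cro A$ is the minimal element of $\XX^{\Phi_A}$
whenever $A$ and $\XX^{\Phi_A}$ are non-empty, and $K\cro A=K$ otherwise.
\end{definition}

In other words, $K\cro A$ is the minimal member of $\XX$ that meets $A$, or $K$
if no member meets $A$.

\subsection{Postulates and the order on outcomes}

The \emph{basic postulates} are the conditions $(\cro1)$--$(\cro5)$ of
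\cite{zhang}:
\begin{enumerate}
\item[] \textbf{Closure:} $K\cro A$ is a belief set.
\item[] \textbf{Relative success:} $K\cro A=K$, or $A$ meets $K\cro A$.
\item[] \textbf{Regularity:} If $A$ meets $K\cro B$, then $A$ meets $K\cro A$.
\item[] \textbf{Confirmation:} If $A$ meets $K$, then $K\cro A=K$.
\item[] \textbf{Reciprocity:} If $A$ meets $K\cro B$ and $B$ meets $K\cro A$,
then $K\cro A=K\cro B$.
\end{enumerate}
The \emph{strong postulates} are closure, confirmation, reciprocity and the
following three:
\begin{enumerate}
\item[] \textbf{Success:} If $A\neq\emptyset$, then $A$ meets $K\cro A$.
\item[] \textbf{Vacuity:} $K\cro\emptyset=K$.
\item[] \textbf{Consistency:} If $A\not\equiv\{\bot\}$, then
$K\cro A\nvdash\bot$.
\end{enumerate}
Success implies regularity, success and vacuity together imply relative success,
and relative success implies vacuity. Hence the strong postulates amount to the
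basic ones plus success and consistency, and we use them in this form.

All our constructions come from the next lemma, which holds for finite and
infinite languages alike.

\begin{lemma}\label{lem}
Let $\cro$ satisfy the basic postulates, and let $\XX$ be the set of its
outcomes. For $X,Y\in\XX$ define
\[
X\leqq Y \quad\text{iff}\quad \text{some input $A$ with $K\cro A=X$ meets $Y$.}
\]
Then $\leqq$ is a linear order on $\XX$ with least element $K$. If $A$ meets
some outcome, then $K\cro A$ is the least outcome that meets $A$. Otherwise
$K\cro A=K$.
\end{lemma}

The partial order in the proof of \cite[Theorem 1]{zhang} is the transitive
closure of $\leqq$. So the lemma shows that neither the closure nor its later
linear extension adds any pair.

\subsection{Representation by relational models}

\begin{theorem}[{\cite[Theorems 1 and 2]{zhang}}]\label{thm1}
Let $\LL$ be finite, and let $\cro$ be a choice revision on $K$.
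\begin{enumerate}
\item $\cro$ satisfies the basic postulates iff it is determined by a relational
model.
\item $\cro$ satisfies the strong postulates iff it is determined by a
relational model such that:
\begin{enumerate}
\item[] $(\XX3)$ $\LL\in\XX$;
\item[] $(\leqq3)$ if $\varphi\nvdash\bot$, then $\XX^{\{\BB\varphi\}}$ is
non-empty and its minimal element is strictly below $\LL$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\section{Choice revision and multiple believability relations}\label{bel}

\subsection{Postulates on the relations}

A \emph{multiple believability relation} is a binary relation $\pc$ on inputs,
with strict part $\spc$ and symmetric part $\eqc$. One reads $A\pc B$ as saying
that coming to believe a member of $A$ is no harder than coming to believe a
member of $B$. We call $\pc$ \emph{basic} if it satisfies these five conditions
from \cite{zhang}:
\begin{enumerate}
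\item[] \textbf{Transitivity:} If $A\pc B$ and $B\pc C$, then $A\pc C$.
\item[] \textbf{Weak coupling:} If $A\eqc A\ow B$ and $A\eqc A\ow C$, then
$A\eqc(A\ow B)\ow C$.
\item[] \textbf{Counter dominance:} If each member of $B$ entails some member of
$A$, then $A\pc B$.
\item[] \textbf{Minimality:} $A$ meets $K$ iff $A\pc B$ for all $B$.
\item[] \textbf{Union:} $A\pc A\cup B$ or $B\pc A\cup B$.
\end{enumerate}
It is \emph{standard} if it also satisfies these four:
\begin{enumerate}
\item[] \textbf{Completeness:} $A\pc B$ or $B\pc A$.
\item[] \textbf{Coupling:} If $A\eqc B$, then $A\eqc A\ow B$.
\item[] \textbf{Determination:} If $A\neq\emptyset$, then $A\spc\emptyset$.
\item[] \textbf{Maximality:} If $B\neq\emptyset$ and $A\pc B$ for all
$A\neq\emptyset$, then $B\equiv\{\bot\}$.
\end{enumerate}

\subsection{Representation by multiple believability relations}

\begin{definition}[\cite{zhang}]
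The relation $\pc$ \emph{determines} $\cro$ if, for every input $A$,
\[
K\cro A=\begin{cases}
\{\varphi\mid A\eqc A\ow\varphi\} & \text{if } A\spc\emptyset,\\
K & \text{otherwise.}
\end{cases}
\]
\end{definition}

\begin{theorem}[{\cite[Theorems 4 and 5]{zhang}}]\label{thm2}
Let $\cro$ be a choice revision on $K$, where $\LL$ may be finite or infinite.
\begin{enumerate}
\item $\cro$ satisfies the basic postulates iff it is determined by a basic
multiple believability relation.
\item $\cro$ satisfies the strong postulates iff it is determined by a standard
multiple believability relation.
\end{enumerate}
\end{theorem}

\section{Relational models for an infinite language}\label{inf}

The proof of Theorem~\ref{thm1} uses finiteness once, to obtain $(\leqq2)$ for
the order of Lemma~\ref{lem}. In an infinite language this order can violate
$(\leqq2)$.

For an example, let $\cn$ be classical, $K=\cn(\{p_0\})$ and
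$X_n=\cn(\{p_n\})$ for $n\geq1$. Order these sets by $K<\dots<X_2<X_1$. A
sentence that is not a tautology lies in only finitely many $X_n$. So an input
$A$ that meets one of the sets meets a least one. Let $K\cro A$ be this least
set, or $K$ if there is none. The basic postulates hold, and Lemma~\ref{lem}
returns the given order. But the outcomes that satisfy $\{\neg\BB p_0\}$ are the
$X_n$, and none of them is minimal.

A relational model may, however, contain belief sets that no input ever selects.
By adding such sets we can supply the missing minimal elements.

\begin{theorem}\label{thm3}
Both parts of Theorem~\ref{thm1} remain true when $\LL$ has countably infinitely
many variables.
\end{theorem}

\section{Conclusion and future work}\label{concl}

Under the basic postulates, a choice revision reveals a linear order on its
outcomes, and it always selects the first outcome that meets the input, if there
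is one. Zhang's four representation theorems follow from this by direct checks.
With one further compactness argument, the two modellings determine the same
operations on finite inputs over any countable propositional language.

The proof of Lemma~\ref{lem} needs only that $\{\top\}$ is an input and that the
union of two inputs is an input. It may therefore help with infinite inputs, a
topic proposed in \cite{zhang}. The remaining proofs do use finiteness of the
inputs, and we leave that case open.

\section*{Appendix: Proofs}

\begin{proof}[of Lemma~\ref{lem}]
By confirmation $K=K\cro\{\top\}$, and by closure $\{\top\}$ meets every
outcome. So $K\in\XX$ and $K\leqq Y$ for all $Y\in\XX$. If $A$ meets an outcome
$Y$, then $A$ meets $K\cro A$ by regularity, and $K\cro A\leqq Y$ by definition.
If $A$ meets no outcome, then $K\cro A=K$ by relative success.

It remains to show that $\leqq$ is a linear order. We use the following fact:
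\begin{equation}\label{union}
\text{if $A\cup B$ meets an outcome, then }
K\cro(A\cup B)\in\{K\cro A,\ K\cro B\}.
\end{equation}
Indeed, by regularity $K\cro(A\cup B)$ meets $A\cup B$, say in a member of $A$.
By regularity again, $K\cro A$ meets $A$, and hence $A\cup B$. Reciprocity gives
$K\cro(A\cup B)=K\cro A$.

\emph{Antisymmetry} is a restatement of reciprocity.

\emph{Completeness, including reflexivity:} Given outcomes $X$ and $Y$, choose
$A$ meeting $X=K\cro A$ and $B$ meeting $Y=K\cro B$. This is possible by
relative success, using $\{\top\}$ for the outcome $K$. The input $A\cup B$
meets both $X$ and $Y$, and by (\ref{union}) it yields one of them. So
$X\leqq Y$ or $Y\leqq X$.

\emph{Transitivity:} Let $A$ witness $X\leqq Y$ and let $B$ witness $Y\leqq Z$.
The input $A\cup B$ meets $Z$, and by (\ref{union}) it yields $X$ or $Y$. If it
yields $X$, it witnesses $X\leqq Z$. Suppose it yields $Y$. Since $A$ meets $X$
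by regularity, $A\cup B$ witnesses $Y\leqq X$. Then $X=Y\leqq Z$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm1}]
\emph{From postulates to construction:} Take $(\XX,\leqq)$ from Lemma~\ref{lem}.
It is a finite linear order, so $(\leqq2)$ holds. By closure and the lemma, it
is a relational model that determines $\cro$.

Assume success and consistency as well. Then $K\cro\{\bot\}=\LL$, which gives
$(\XX3)$. If $\varphi\nvdash\bot$, then $K\cro\{\varphi\}$ is the least member
of $\XX$ containing $\varphi$, and it differs from $\LL$ by consistency. Since
$\LL$ also contains $\varphi$, we get $(\leqq3)$.

\smallskip\noindent
\emph{From construction to postulates:} Every outcome lies in $\XX$, and $A$
meets $K\cro A$ as soon as it meets a member of $\XX$. Otherwise $K\cro A=K$.
This gives closure, relative success and regularity. Confirmation holds because
$K$ is minimal in every subset of $\XX$ that contains it. Under the hypothesis
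of reciprocity, both $K\cro A$ and $K\cro B$ belong to
$\XX^{\Phi_A\cup\Phi_B}=\XX^{\Phi_A}\cap\XX^{\Phi_B}$. Each is minimal in a
superset of this set, so both are minimal in it, and they coincide by
$(\leqq2)$.

Now assume $(\XX3)$ and $(\leqq3)$. Success holds since $\LL$ meets every
non-empty input. If $A\not\equiv\{\bot\}$, then either $A=\emptyset$ and
$K\cro A=K$, or $A$ has a consistent member and, by $(\leqq3)$, meets some
$X<\LL$. In both cases $K\cro A\neq\LL$, which proves consistency. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm2}]
\emph{From postulates to construction:} Add a new greatest element $\infty$ to
the order of Lemma~\ref{lem}. Let $r(A)$ be the least outcome that meets $A$, or
$\infty$ if there is none, and define
\[
A\pc B\quad\text{iff}\quad r(A)\leqq r(B).
\]
This relation is transitive and complete. Union holds because $r(A\cup B)$ is
the smaller of $r(A)$ and $r(B)$. Counter dominance holds because, under its
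hypothesis, every belief set meeting $B$ meets $A$. Minimality holds because the
least value of $r$ is $r(\{\top\})=K$, and $r(A)=K$ iff $A$ meets $K$.

Recall that an outcome meets $A\ow B$ iff it meets both $A$ and $B$. If
$r(A)=\infty$, the conclusions of coupling and weak coupling therefore hold
trivially. If $r(A)\neq\infty$, then
\begin{equation}\label{meet}
A\eqc A\ow B\quad\text{iff}\quad r(A)\text{ meets }B.
\end{equation}
Coupling follows, since $A\eqc B$ implies that $r(A)=r(B)$ meets $B$. Under the
hypothesis of weak coupling, $r(A\ow B)=r(A)$ meets $C$, so (\ref{meet}) gives
$A\eqc A\ow B\eqc(A\ow B)\ow C$.

As $r(\emptyset)=\infty$, we have $A\spc\emptyset$ iff $r(A)\neq\infty$. In that
case (\ref{meet}) and the lemma give
$\{\varphi\mid A\eqc A\ow\varphi\}=r(A)=K\cro A$. Otherwise $K\cro A=K$. So
$\pc$ determines $\cro$.

Assume success and consistency as well. Success gives determination and
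$r(\{\bot\})=\LL$. If $B\neq\emptyset$ and $\{\bot\}\pc B$, then
$\LL\leqq r(B)$, while $r(B)\leqq\LL$ because $\LL$ meets $B$. Hence
$K\cro B=\LL$, and $B\equiv\{\bot\}$ by consistency. This proves maximality.

\smallskip\noindent
\emph{From construction to postulates:} Let a basic relation $\pc$ determine
$\cro$. We use transitivity and counter dominance without comment. In
particular, $A\pc\emptyset$ and $A\pc A\ow B$ always hold. Call $A$
\emph{admissible} if $A\spc\emptyset$, that is, if $\emptyset\pc A$ fails.
Admissible inputs are non-empty, and if $A\pc B$ with $B$ admissible, then $A$
is admissible. For admissible $A$,
\[
\varphi\in K\cro A\quad\text{iff}\quad A\ow\varphi\pc A .
\]

\emph{Confirmation:} Let $A$ meet $K$. By minimality, $C\pc A$ iff $C$ meets
$K$. Taking $C=\emptyset$ shows that $A$ is admissible. Taking $C=A\ow\varphi$
shows that $\varphi\in K\cro A$ iff $\varphi\in K$. In particular $K$ is the
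outcome of the admissible input $\{\top\}$, so \emph{every outcome is the
outcome of an admissible input}.

\emph{Closure:} Let $A$ be admissible. Clearly $\top\in K\cro A$. If
$\varphi,\psi\in K\cro A$ and $\varphi\wedge\psi\vdash\chi$, then weak coupling
gives $A\ow\chi\pc(A\ow\varphi)\ow\psi\pc A$, so $\chi\in K\cro A$. By
compactness, $K\cro A$ is a belief set.

\emph{Relative success:} Let $A$ be admissible. Splitting $A$ into singletons by
repeated use of union, we find $\varphi\in A$ with $\{\varphi\}\pc A$. Then
$A\ow\varphi\pc\{\varphi\}\pc A$, so $A$ meets $K\cro A$. For any other $A$, the
outcome is $K$.

\emph{Regularity:} If $B$ is admissible and $\varphi\in A\cap(K\cro B)$, then
$A\pc B\ow\varphi\pc B$. Thus
\begin{equation}\label{below}
\text{if $B$ is admissible and $A$ meets $K\cro B$, then $A\pc B$.}
\end{equation}
So an input that meets any outcome is admissible, and by the previous step it
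meets its own outcome.

\emph{Reciprocity:} Let $A$ meet $K\cro B$ and let $\psi\in B\cap(K\cro A)$.
Both inputs are admissible, as just shown, and $A\pc B$ by (\ref{below}). If
$\varphi\in K\cro A$, then $\psi\wedge\varphi\in K\cro A$ by closure, and so
\[
B\ow\varphi\ \pc\ A\ow(\psi\wedge\varphi)\ \pc\ A\ \pc\ B .
\]
Hence $K\cro A\subseteq K\cro B$. The other inclusion follows by symmetry.

Finally, let $\pc$ be standard. By determination every non-empty input is
admissible, which gives success. Suppose $K\cro B\vdash\bot$. Then $B$ is
admissible, since $K$ is consistent, and $K\cro B=\LL$ meets every non-empty
$A$. By (\ref{below}) and maximality, $B\equiv\{\bot\}$. This proves
consistency. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm3}]
In the proof of Theorem~\ref{thm1}, the direction from construction to
postulates does not use finiteness of $\LL$. The verification of $(\XX3)$ and
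$(\leqq3)$ applies to any linearly ordered relational model that determines
$\cro$. So it suffices to build such a model from the basic postulates.

Take $(\XX,\leqq)$ from Lemma~\ref{lem}, and let $\YY\supseteq\XX$ consist of
all belief sets included in $\bigcup\XX$. For $\varphi\in\bigcup\XX$, the least
outcome containing $\varphi$ is $K\cro\{\varphi\}$. For $Y\in\YY$ put
\[
D(Y)=\{X\in\XX\mid X\leqq K\cro\{\varphi\}\text{ for some }\varphi\in Y\}.
\]
These sets are initial segments of $\XX$, so inclusion orders them linearly. We
note three facts.
\begin{enumerate}
\item[(i)] For $Y,Z\in\YY$, we have $D(Z)\subseteq D(Y)$ iff
$Z\subseteq\bigcup D(Y)$. Both sides say that $K\cro\{\varphi\}\in D(Y)$ for all
$\varphi\in Z$.
\item[(ii)] If $Y\in\YY$ meets $A$, then $K\cro A$ meets $A$ and lies in $D(Y)$.
Indeed, for $\varphi\in A\cap Y$ the outcome $K\cro\{\varphi\}$ meets $A$, and
Lemma~\ref{lem} applies.
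\item[(iii)] Each outcome $X$ is the greatest element of $D(X)$. It is an upper
bound since $K\cro\{\varphi\}\leqq X$ for all $\varphi\in X$. It lies in $D(X)$
by (ii), since $X=K\cro A$ for some $A$ meeting $X$.
\end{enumerate}

Enumerate $\LL$, and so identify its subsets with the points of the compact
space $\{0,1\}^{\mathbb N}$. Order $\YY$ first by inclusion of the sets $D(Y)$.
Among belief sets with the same value of $D$ there is at most one outcome, by
(iii). Put it first, and order the others lexicographically. This defines a
linear order on $\YY$.

If some $Y\in\YY$ meets $A$, then $D(K\cro A)\subseteq D(Y)$ by (ii) and (iii).
Since outcomes win ties, $K\cro A$ is the least member of $\YY$ that meets $A$.
If no member of $\YY$ meets $A$, then $K\cro A=K$. Thus $\cro$ is selected as
required, and the case $A=\{\top\}$ gives $(\leqq1)$.

It remains to check $(\leqq2)$. Let $S=\YY^\Phi$ be non-empty. By compactness of
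$\cn$, any failure to be a belief set is witnessed by finitely many coordinates.
The same is true of a failure to be included in a given set, or to satisfy
$\Phi$. Hence $S$ is closed. By (i), the sets
\[
\{Z\in S\mid D(Z)\subseteq D(Y)\},\qquad Y\in S,
\]
are closed too, and they are non-empty and nested. Their intersection $T$ is
therefore closed and non-empty. It consists of the members of $S$ with the
smallest value of $D$. If $T$ contains an outcome, that outcome is the least
member of $S$. Otherwise the least member of $S$ is the lexicographically least
point of $T$. This point exists: choose each coordinate in turn as small as $T$
permits, and note that the limit lies in $T$ because $T$ is closed. \qed
\end{proof}

\end{document}
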